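\documentclass[11pt]{article}
\usepackage[a4paper,top=3cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}

\newtheorem{thm}{Theorem}
\newtheorem{defi}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{prop}{Proposition}

\title{Optimal Momentum Schedules\\ for Nesterov's Accelerated Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nesterov's accelerated gradient descent is normally run with a constant or slowly varying momentum between zero and one. Liu and Belkin treated this momentum as a free parameter, and ranked the method last among three classical accelerated schemes. We ask how fast the same recurrence, with the same step size, can be when the parameter is free at every iteration. For smooth convex functions, we show that the best constant in the $1/k^2$ rate is exactly $4(\sqrt2-1)\approx1.657$, whereas Nesterov's schedule gives $2$. It is attained by an explicit schedule, free of the condition number, whose momenta alternate and tend to $\sqrt2-1$ and $\sqrt2+1$. The matching lower bound covers all nonnegative schedules, including those designed for a given horizon. For quadratics with condition number $\kappa$, we find the best linear rate in closed form. It is about $1-\sqrt{3/\kappa}$, which moves the method from last to first among the three schemes.
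\end{abstract}

\section{Introduction}

Nesterov's accelerated gradient descent (Nesterov's AGD)~\cite{nesterov} is the standard momentum method for minimizing a $\beta$-smooth convex function. Each iteration extrapolates along the last displacement and then takes a gradient step of size $1/\beta$. The only thing left to choose is the sequence of momentum coefficients. When the condition number $\kappa$ is known, one uses the constant $(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Otherwise one lets the momentum increase slowly to $1$. From initial distance $R$, this gives an excess risk of at most $2\beta R^2/(k+1)^2$ after $k$ iterations~\cite{nesterov,beck}.

Liu and Belkin~\cite{liubelkin} proposed to regard the condition number in such formulas as a free parameter. On quadratics, they compared Nesterov's AGD with the Chebyshev semi-iterative method and the second-order Richardson method (SOR). They found that Nesterov's AGD behaves as if half of its iterations were plain gradient steps, and that its worst case rate is the slowest of the three. It is natural to ask whether this handicap belongs to the recurrence or to the way its parameter is set. \emph{How fast is Nesterov's AGD when the parameter may be chosen separately at every iteration?}

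Existing analyses mostly concern prescribed momenta. For strongly convex functions, the exact rate under the standard momentum is known~\cite{pokutta}, and every constant momentum in $[0,1)$ converges linearly~\cite{liwang}. For convex functions, the worst case of the classical schedule has been computed numerically~\cite{taylor}. In the composite setting, Kim and Fessler~\cite{kimfista} conjectured that this schedule minimizes a relaxed worst case bound. Their optimized gradient method~\cite{kimogm} lowers the constant $2$ to $1$, which no first-order method can improve~\cite{drori}, but it does so by adding a term to the recurrence.

The analogous question for the step sizes of plain gradient descent is by now well understood. Non-monotone ``silver'' step sizes accelerate it~\cite{altschuler}, and their rate is optimal among predetermined schedules~\cite{yeliu,jeong}. For the heavy ball method, no schedule with nonnegative step sizes and momenta in $[0,1)$ reaches the order $1/k^2$~\cite{mazhang}. For Nesterov's AGD the order is already optimal, so the question concerns the constant. To our knowledge, no momentum schedule was known to improve on $2$, and the best lower bound valid for all schedules was the constant $1$ of~\cite{drori}. In this paper we close this gap.\\

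\noindent{\bf Our Contribution.}
\begin{itemize}
\item We give an explicit alternating schedule with excess risk at most $4(\sqrt2-1)\beta R^2/(k+1)^2$ at every even $k$, for every $\beta$-smooth convex function. It uses neither the condition number nor the horizon.
\item We prove that the constant $4(\sqrt2-1)$ is optimal among all nonnegative schedules, with no boundedness or periodicity assumption. We also show that momenta larger than one are necessary: without them the best constant is $2$.
\item In the quadratic setting of~\cite{liubelkin}, we determine the best linear rate for every $\kappa$. It is strictly faster than any rate of the Chebyshev/SOR recurrence studied there.
\end{itemize}

\noindent{\bf Organization.} Section~\ref{sec:prelim} collects standard facts. Section~\ref{sec:schedules} states the problem and defines the alternating schedule. Section~\ref{sec:quad} treats quadratics, and Section~\ref{sec:convex} treats general convex functions. The proofs are in the Appendix.

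\section{Preliminaries and Notations}\label{sec:prelim}

We minimize a convex function $f$ on a Euclidean space of arbitrary dimension, and assume that it has a minimizer $w^*$. We call $f$ \emph{$\beta$-smooth} if $\nabla f$ is $\beta$-Lipschitz. We write $x_+=\max\{x,0\}$. The following facts are standard; see~\cite{taylor}, \cite{bauschke} and~\cite{borwein}, respectively.

\begin{prop}\label{prop:interp}
If $f$ is convex and $1$-smooth, then for all $u,u'$,
\[
f(u')\ge f(u)+\langle\nabla f(u),u'-u\rangle+\tfrac12\|\nabla f(u')-\nabla f(u)\|^2 .
\]
\end{prop}

\begin{prop}[Moreau envelope]\label{prop:moreau}
Let $h$ be a finite convex function with a minimizer, and let $f(u)=\min_x\{h(x)+\frac12\|x-u\|^2\}$. Then $f$ is convex and $1$-smooth, with the same minimum and minimizers as $h$. The point $w=u-\nabla f(u)$ is the unique solution of $u-w\in\partial h(w)$. If $h\ge\langle a,\cdot\rangle+a_0$, then $f\ge\langle a,\cdot\rangle+a_0-\frac12\|a\|^2$.
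\end{prop}

\begin{prop}[Markov and Nikolskii inequalities]\label{prop:markov}
A polynomial $P$ of degree at most $n$ satisfies, on $[0,1]$,
$\|P'\|_\infty\le2n^2\|P\|_\infty$ and $\|P\|_\infty\le(n+1)\|P\|_2$.
\end{prop}

\begin{defi}[Chebyshev number~\cite{liubelkin}]
For $\rho\in(0,1)$ and a polynomial $P$ with $P(1)=1$, let $Ch_\rho(P)=\max_{\mu\in[0,\rho]}|P(\mu)|$.
\end{defi}

\section{Nesterov's Method with a Momentum Schedule}\label{sec:schedules}

A \emph{schedule} is a sequence $b=(b_j)$ of nonnegative numbers, fixed before the run. Starting from $w_{-1}=w_0$, Nesterov's AGD computes
\begin{equation}\label{eq:agd}
u_j=w_{j-1}+b_j(w_{j-1}-w_{j-2}),\qquad w_j=u_j-\frac1\beta\nabla f(u_j),\qquad j\ge1 .
\end{equation}
The choice $b_j=0$ is a restart.

\subsection{Scheduling Problem}

\begin{defi}[Worst case excess risk]
$E_k(b)$ is the supremum of $f(w_k)-f(w^*)$ over all dimensions, all convex $1$-smooth $f$, and all $w_0$ with $\|w_0-w^*\|\le1$, where $\beta=1$ in Eq.~\eqref{eq:agd}.
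\end{defi}

By scaling, $E_k(b)$ is the best constant in the bound $f(w_k)-f(w^*)\le E_k(b)\,\beta\|w_0-w^*\|^2$.

For a quadratic $f$, put $B=I-\nabla^2f/\beta$. If the condition number is $\kappa$, the spectrum of $B$ lies in $[0,\rho]$, where $\rho=1-1/\kappa$. We have $w_k-w^*=N_k^b(B)(w_0-w^*)$, with
\begin{equation}\label{eq:poly}
N_j^b(\mu)=\mu\big((1+b_j)N_{j-1}^b(\mu)-b_jN_{j-2}^b(\mu)\big),\qquad N_0^b=N_{-1}^b=1 .
\end{equation}
So $Ch_\rho(N_k^b)$ is the worst case contraction of the distance to $w^*$.\\

\noindent{\bf Optimization Problem.} For large $k$, minimize $E_k(b)$, and minimize $Ch_\rho(N_k^b)$, over $b\in[0,\infty)^k$.

\subsection{The Alternating Schedule}

\begin{defi}[Alternating schedule]\label{def:alt}
Let $\theta_0=1$ and, for $i,j\ge1$,
\begin{equation}
\theta_{2i-1}=\sqrt{\frac{i(i+1)}2},\qquad \theta_{2i}=\theta_{2i-1}+i+1,\qquad b_j=\frac{\theta_{j-1}-1}{\theta_j}.
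\end{equation}
\end{defi}

\begin{remark}
Nesterov's schedule has the same form, with $\theta_j\approx j/2$. Here $\theta_j$ oscillates, and $b_{2i}\to\sqrt2-1$ while $b_{2i+1}\to\sqrt2+1$.
\end{remark}

\section{Analysis for Strongly Convex Quadratics}\label{sec:quad}

The explicit formula in~\cite{liubelkin} for constant momentum contains the factor $\mu^{k/2}$. No schedule removes it: by induction on Eq.~\eqref{eq:poly}, $N_k^b$ is divisible by $\mu^{\lceil k/2\rceil}$. This turns out to be the only obstruction. Polynomials with such a factor are called \emph{incomplete}, and their maximal growth was found by Kemperman and Lorentz~\cite{kemperman} and Saff and Varga~\cite{saff}. The next theorem carries their estimate over to momentum schedules.

\begin{thm}[Optimal rate on quadratics]\label{thm:quad}
Let $\kappa>1$ and $\nu=\sqrt{3\kappa+1}$. Then
\begin{equation}
\lim_{k\to\infty}\ \inf_{b\in[0,\infty)^k}Ch_\rho(N_k^b)^{1/k}
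=r_\kappa:=\frac{\nu-2}{\nu+2}\sqrt{\frac{\nu+1}{\nu-1}}
=1-\sqrt{\frac3\kappa}+O\Big(\frac1\kappa\Big).
\end{equation}
\end{thm}

\noindent{\bf Comparison of algorithms.} In~\cite{liubelkin}, the Chebyshev and SOR methods both obey
\begin{equation}\label{eq:sor}
P_{j+1}(\mu)=\gamma_{j+1}\mu P_j(\mu)+(1-\gamma_{j+1})P_{j-1}(\mu),\qquad P_0=1,\quad P_1=\mu .
\end{equation}
Their rate is $e^{-\Delta}\approx1-\sqrt{2/\kappa}$, where $\cosh\Delta=1/\rho$. The rate of Nesterov's AGD with the standard momentum is $1-\sqrt{1/\kappa}$. Freeing the parameters of both recurrences reverses this order.

\begin{corollary}[Worst case comparison]\label{cor:compare}
For every $\kappa>1$ we have $r_\kappa<e^{-\Delta}$, while every choice of $(\gamma_j)$ in Eq.~\eqref{eq:sor} has $Ch_\rho(P_k)\ge e^{-k\Delta}$.
\end{corollary}

\begin{remark}
Both recurrences have one free coefficient per iteration. With the step size also free, the shifted Chebyshev polynomials give the faster rate $(\sqrt\kappa-1)/(\sqrt\kappa+1)$.
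\end{remark}

\section{Analysis for Smooth Convex Functions}\label{sec:convex}

We now drop both the quadratic structure and the bound on the condition number.

\subsection{Worst Case Convergence Rate}

\begin{thm}[Convergence of the alternating schedule]\label{thm:upper}
Let $f$ be convex and $\beta$-smooth. With the schedule of Definition~\ref{def:alt}, for every even $k\ge2$,
\begin{equation}
f(w_k)-f(w^*)\le\frac{4(\sqrt2-1)\,\beta\|w_0-w^*\|^2}{(k+1)^2}.
\end{equation}
\end{thm}

Our main result is that this constant cannot be improved.

\begin{thm}[Optimal constant]\label{thm:main}
\begin{align*}
\textnormal{(a):}\quad&\lim_{k\to\infty}k^2\inf_{b\in[0,\infty)^k}E_k(b)=4(\sqrt2-1),\\
\textnormal{(b):}\quad&\lim_{k\to\infty}k^2\inf_{b\in[0,1]^k}E_k(b)=2 .
\end{align*}
\end{thm}

Part (b) says that Nesterov's schedule is asymptotically optimal within the customary range of momenta. Part (a) says that leaving this range gains exactly the factor $(1+\sqrt2)/2$. In particular, no schedule can replace the extra term of the optimized gradient method.

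\subsection{Structure of the Lower Bound}

By continuity it is enough to consider positive schedules. Let $\beta=1$, and define \emph{masses} by $m_1=1$ and $m_j=m_{j-1}/b_j$. In terms of the \emph{forces} $\phi_j=-\nabla f(u_j)$, Eq.~\eqref{eq:agd} reads
\begin{equation}\label{eq:newton}
m_j(w_j-w_{j-1})=\sum_{i\le j}m_i\phi_i .
\end{equation}
We call the right side the \emph{impulse}. A \emph{window} is a nonempty set of consecutive indices in $\{1,\dots,k\}$. We write $I<I'$ if $I$ ends before $I'$ begins.

\begin{defi}[Weight and gain]
For a window $I$, let
\[
M(I)=\sum_{j\in I}m_j,\qquad T(I)=\sum_{j\in I}\frac1{m_j},\qquad D(I)=\sum_{i,j\in I,\ i\le j}\frac{m_i}{m_j}.
\]
The \emph{weight} of $I$ is $d(I)=\sqrt{D(I)}\ge1$, and its \emph{gain} is $G(I)=M(I)T(I)/(2D(I))$.
\end{defi}

A coordinate that starts at rest and feels a unit force during $I$ moves by $D(I)$ and acquires the impulse $M(I)$. A coordinate with unit impulse and no force moves by $T(I)$. For adjacent windows $I_1<\dots<I_n$,
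\begin{equation}\label{eq:union}
D(I_1\cup\dots\cup I_n)=\sum_aD(I_a)+\sum_{a<a'}M(I_a)T(I_{a'}).
\end{equation}

We use two families of hard functions. The first shows that a schedule with small weights is slow.

\begin{lemma}[Small weights]\label{lem:slow}
If $\{1,\dots,k\}$ is partitioned into windows of weight at most $\sqrt k$ each and of total weight $\Sigma$, then
\[
E_k(b)\ge\frac{1-2k^{-1/4}}{\Sigma\,(\Sigma+k^{3/4})}.
\]
\end{lemma}

The second shows that a schedule with large gains is unstable.

\begin{lemma}[Large gains]\label{lem:stable}
If $k$ exceeds an absolute constant and $E_k(b)\le2/k^2$, then for all $n\ge0$ and all windows $I_0<I_1<\dots<I_{n+1}$,
\begin{equation}\label{eq:stable}
M(I_0)\,G(I_1)\cdots G(I_n)\,T(I_{n+1})\le k^4 .
\end{equation}
\end{lemma}

The main step is that every schedule has one of these two defects. From now on, let
\[
c=\tfrac12\sqrt{1+\sqrt2},\qquad\text{so that}\qquad c^{-2}=4(\sqrt2-1).
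\]

\begin{lemma}[Stability forces small weights]\label{lem:partition}
For every $\epsilon>0$ there is $k_0$ with the following property. If $k\ge k_0$ and positive masses $m_1,\dots,m_k$ satisfy Eq.~\eqref{eq:stable}, then $\{1,\dots,k\}$ has a partition into windows of weight at most $\sqrt k$ each and of total weight at most $(c+\epsilon)k$.
\end{lemma}

\begin{remark}
Both hard functions adapt known constructions. Lemma~\ref{lem:slow} uses a maximum of affine functions that reveals one coordinate at a time, as in the exact lower bounds of Drori~\cite{drori} and of Jang, Das Gupta and Ryu~\cite{jang}. Here a whole window plays the role of one proximal step. Lemma~\ref{lem:stable} uses the chain of one-sided links of Jung et al.~\cite{jung}, which Ma and Zhang~\cite{mazhang} adapted to the heavy ball method, also obtaining a polynomial bound on products of gains. We smooth the chain as a whole, so that each link has exactly the gain $G(I)$.
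\end{remark}

\subsection{Discussion on the Silver Ratio}

The value $1+\sqrt2$ has a simple explanation. Suppose that the momenta alternate between $y$ and $1/y$, with $y\ge1$. On a long window, $D(I)$ is larger than for momentum $1$ by a factor tending to $(1+y)^2/(4y)$, so alternation speeds up the motion along a constant gradient. On the other hand, if $m_{j+1}/m_j=y$, then
\begin{equation}\label{eq:pair}
G(\{j,j+1\})=\frac{(1+y)^2}{2(1+2y)} .
\end{equation}
This increases with $y>0$ and exceeds $1$ exactly when $y>1+\sqrt2$. So $y=1+\sqrt2$ is the strongest stable alternation, and there the speed-up factor equals $(1+\sqrt2)/2$. Lemma~\ref{lem:partition} shows that longer periods, restarts and rare huge momenta give nothing more.

Our results concern predetermined nonnegative momenta and the step size $1/\beta$. Theorem~\ref{thm:main} does not cover negative, random or adaptive momenta.

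\appendix
\section{Appendix: Proof of Theorems}

Throughout, $\beta=1$.

\subsection{Proof of Theorem~\ref{thm:quad}}
\begin{proof}
Appending a zero momentum multiplies $N_k^b$ by $\mu$. Hence $\inf_bCh_\rho(N_k^b)$ is nonincreasing in $k$, and we may assume $k=2n$.

{\it Step 1. Lower bound.} The function $s(x)=\sqrt{(x-1)/(x-1/4)}$ maps the complement of $[1/4,1]$ in the Riemann sphere conformally onto the right half-plane, with $s(\infty)=1$ and $s(0)=2$. Therefore
\[
\Phi=\Big(\frac{1-s}{1+s}\Big)^2\,\frac{2+s}{2-s}
\]
has a double zero at $\infty$, its only pole is a simple one at $0$, and $|\Phi|\to1$ on $[1/4,1]$. The polynomial $N_k^b(\rho x)$ has degree at most $2n$ and is divisible by $x^n$, so $N_k^b(\rho x)\Phi(x)^n$ is analytic off $[1/4,1]$. By the maximum principle, its modulus is at most $Ch_\rho(N_k^b)$. At $x=1/\rho$ we have $s=2/\nu$ and $\Phi=r_\kappa^2$. Hence $Ch_\rho(N_k^b)\ge r_\kappa^k$.

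{\it Step 2. Upper bound.} Let $P(x)=x^nP_n^{(0,2n)}(2x-1)$, where $P_n^{(0,2n)}$ is the Jacobi polynomial. By~\cite[Sections 3.3 and 4.3]{szego}, $P$ has $n$ zeros $x_1,\dots,x_n$ in $(0,1)$, and
\[
\int_0^1P^2=\frac1{4n+1},\qquad P(1/\rho)=\rho^{-2n}\sum_{j=0}^n\binom{3n}j\binom nj\kappa^{-j}.
\]
Take $b_{2i-1}=0$ and $b_{2i}=\rho x_i/(1-\rho x_i)$. The $i$-th pair of steps multiplies the error polynomial by $\mu(\mu-\rho x_i)/(1-\rho x_i)$. Thus $N_k^b(\mu)=P(\mu/\rho)/P(1/\rho)$, and Proposition~\ref{prop:markov} gives $Ch_\rho(N_k^b)\le(2n+1)/P(1/\rho)$.

Put $t=1/(\nu+1)$ and $t'=3/(\nu-1)$. Then $tt'=1/\kappa$ and $3t/(1+t)=t'/(1+t')=3/(\nu+2)$. For $j=\lfloor3n/(\nu+2)\rfloor$, Stirling's formula gives
$\binom{3n}jt^j=(1+t)^{3n}e^{o(n)}$ and $\binom nj(t')^j=(1+t')^ne^{o(n)}$.
Keeping this one term and using $\rho=(\nu^2-4)/(\nu^2-1)$, we get
\[
P(1/\rho)\ge\big(\rho^{-2}(1+t)^3(1+t')\big)^ne^{o(n)}=r_\kappa^{-2n}e^{o(n)}.\qedhere
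\]
\end{proof}

\subsection{Proof of Corollary~\ref{cor:compare}}
\begin{proof}
As functions of $x=1/\rho$, both $-\log r_\kappa=-\frac12\log\Phi(x)$ and $\Delta=\cosh^{-1}x$ vanish at $x=1$. Their derivatives are $1/(x\,s(x))$ and $1/\sqrt{x^2-1}$. The first is larger for $x>1$, because $(x-1/4)(x+1)>x^2$. So $r_\kappa<e^{-\Delta}$.

In Eq.~\eqref{eq:sor}, $P_k$ is even or odd, so $|P_k|\le Ch_\rho(P_k)$ on $[-\rho,\rho]$. The extremal property of Chebyshev polynomials gives $1=P_k(1)\le Ch_\rho(P_k)\cosh k\Delta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
\begin{proof}
Assume $w^*=0$ and $f(w^*)=0$. Let $g_j=\nabla f(u_j)$ and $\bar f_j=f(u_j)-\frac12\|g_j\|^2$, so that $\bar f_j\ge f(w_j)\ge0$. Substituting $u_j=w_j+g_j$ in Proposition~\ref{prop:interp} gives
\begin{equation}\label{eq:conv}
\bar f_j-\bar f_l\le\langle g_j,w_j-w_l\rangle .
\end{equation}
This also holds for $l=*$, with $\bar f_*=0$ and $w_*=0$. Let $v_j=w_j-w_{j-1}$ and $z_j=w_j+(\theta_j-1)v_j$. From $v_j=b_jv_{j-1}-g_j$ we get $z_j=z_{j-1}-\theta_jg_j$, and hence
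\begin{equation}\label{eq:z}
\theta_j\langle g_j,z_j\rangle=\tfrac12\|z_{j-1}\|^2-\tfrac12\|z_j\|^2-\tfrac12\theta_j^2\|g_j\|^2 .
\end{equation}

{\it Step 1. One pair of iterations.} Fix $i\ge1$, and relabel the indices $2i-2,2i-1,2i$ as $0,1,2$. Write $p=\theta_{2i-1}$, $q=\theta_{2i}$ and $b=(p-1)/q$, and put
\[
A_i=\tfrac12(i+1)(p+q)=\tfrac12(q^2-p^2),\qquad A_i'=A_i-p-q=\tfrac12(i-1)(p+q).
\]
From $2p^2=i(i+1)$ we get $(p-1)(p+q)=(i-1)q$. Therefore $A_i'=\frac12b(p+q)^2$. Sum the inequalities \eqref{eq:conv} with the nonnegative multipliers $\lambda_{lj}$ given by
\[
\lambda_{*1}=p,\quad\lambda_{*2}=q,\quad\lambda_{01}=p(p-1)+bp^2,\quad\lambda_{02}=bA_i,\quad\lambda_{21}=p^2,\quad\lambda_{12}=\lambda_{01}+p+p^2 .
\]
For $i=1$ we have $\lambda_{01}=\lambda_{02}=0$, so $\bar f_0$ is not needed. Since $\lambda_{01}=bp(p+q)$, we have $\lambda_{01}+\lambda_{02}=A_i'$. The left sides thus add up to $A_i\bar f_2-A_i'\bar f_0$.

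On the right, we use $bv_1=v_2+g_2$ and $A_i+A_i'+p+p^2=q(q-1)$. The vectors paired with $g_1$ and $g_2$ are, respectively,
\begin{align*}
pw_1+\lambda_{01}v_1-p^2v_2&=pz_1+p^2g_2,\\
qw_2+\lambda_{02}(v_1+v_2)+\lambda_{12}v_2&=qz_2+A_ig_2 .
\end{align*}
With Eq.~\eqref{eq:z}, this yields
\begin{equation}\label{eq:lyap}
A_i\bar f_2+\tfrac12\|z_2\|^2\le A_i'\bar f_0+\tfrac12\|z_0\|^2-\tfrac12p^2\|g_1-g_2\|^2 .
\end{equation}

{\it Step 2. Summation.} We have $A_1'=0$. Since $i(i+2)\le(i+1)^2$,
\[
2A_{i+1}'=i(i+2)+\sqrt{2i^2(i+1)(i+2)}\le(i+1)^2+\sqrt{2i(i+1)^3}=2A_i .
\]
So Eq.~\eqref{eq:lyap} telescopes, and in the original indices $2A_if(w_{2i})\le\|w_0\|^2$. Finally, $i(i+1)^3\ge(i+\frac12)^4$ for $i\ge1$, so $2A_i\ge(1+\sqrt2)(2i+1)^2/4$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:slow}}

In this proof and the next, $w_0=0$ and $f$ is the Moreau envelope of a function $h$ with minimum $0$. By Proposition~\ref{prop:moreau}, the iterates are the unique sequence that satisfies Eq.~\eqref{eq:newton} with $-\phi_j\in\partial h(w_j)$.

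\begin{proof}
Let the windows be $I_1<\dots<I_n$, with weights $d_i$. Put $s_0=k^{3/4}$, $s_i=s_{i-1}+d_i$ and $\sigma_i=(d_is_{i-1}s_i)^{-1/2}$. Then $\sigma_i^2D(I_i)=1/s_{i-1}-1/s_i$. On $\mathbb R^n$, define
\[
h(x)=\max\Big\{0,\ \max_{1\le i\le n}\Big(\frac1{s_{i-1}}-\sigma_ix_i\Big)\Big\}.
\]
At each step, the force on coordinate $i$ is $\tau_i\sigma_i$, where $\tau_i\ge0$ and $\sum_i\tau_i\le1$. Moreover, $\tau_i>0$ only if the $i$-th affine piece attains the maximum at $w_j$. In particular, all coordinates stay nonnegative.

We claim that no coordinate $i$ feels a force before $I_i$. Otherwise, consider the first violation: a step $j\in I_i$ with $\tau_{i'}>0$ for some $i'>i$. At this step $\tau_i<1$, and coordinate $i$ felt no force before $I_i$. So $x_i<\sigma_iD(I_i)$ at $w_j$, and the $i$-th piece exceeds $1/s_i$. The $i'$-th piece is at most $1/s_{i'-1}\le1/s_i$. It does not attain the maximum, which is a contradiction.

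Hence $x_n\le\sigma_nD(I_n)$ at $w_k$. By Proposition~\ref{prop:moreau},
\[
f(w_k)\ge\frac1{s_n}-\frac{\sigma_n^2}2\ge\frac{1-k^{-3/4}}{\Sigma+k^{3/4}} .
\]
The point with coordinates $1/(\sigma_is_{i-1})$ is a minimizer. Its squared norm is $\sum_id_is_i/s_{i-1}\le(1+k^{-1/4})\Sigma$. Dividing proves the lemma.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:stable}}
\begin{proof}
{\it Step 1. A bound on $D_*=D(\{1,\dots,k\})$.} Let $P(\lambda)=N_k^b(1-\lambda)$. The functions $\lambda x^2/2$ give $\lambda P(\lambda)^2\le2E_k(b)$, so $|\lambda P(\lambda)|\le2/k$ on $[0,1]$. By Eq.~\eqref{eq:newton}, $P'(0)=-D_*$. Applying Markov's inequality twice to $\lambda P(\lambda)$ gives $2D_*\le8k(k+1)^2$. Thus $D_*\le16k^3$.

{\it Step 2. The chain.} Enlarging $I_0$ and $I_{n+1}$ only increases the left side of Eq.~\eqref{eq:stable}, so assume $1\in I_0$ and $k\in I_{n+1}$. In the variables $x_0,\dots,x_n$, let $h=\sum_{i=0}^{n+1}\sigma_i\,(y_i)_+$, where
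\[
y_0=a_0-x_0,\qquad y_i=x_{i-1}-x_i-a_i\quad(1\le i\le n),\qquad y_{n+1}=x_n-a_{n+1}.
\]
We call the $i$-th term \emph{link} $i$. At step $j$ it exerts a force $-\tau_{ij}\nabla y_i$ with $0\le\tau_{ij}\le\sigma_i$, and $\tau_{ij}=\sigma_i$ if $y_i(w_j)>0$. Set
\[
\pi_i=M(I_0)G(I_1)\cdots G(I_i),\qquad\sigma_0=1,\qquad\sigma_i=\frac{\pi_{i-1}T(I_i)}{2D(I_i)}\quad(1\le i\le n).
\]
Then $\sigma_iM(I_i)=\pi_i$ for $0\le i\le n$. The value $\sigma_{n+1}>0$ is chosen in Step 4.

Let $a_0=D(I_0)$. For $i\ge1$, consider the run that uses only links $0,\dots,i-1$, and let $a_i$ be the value of $x_{i-1}$ at the last step before $I_i$. In that run $x_{i-1}$ is nondecreasing and the later coordinates vanish. So $a_i\ge0$, and $y_i\le0$ before $I_i$. By uniqueness, adding links $i,i+1,\dots$ one at a time does not change the iterates before $I_i$. In the full run we may therefore take $\tau_{ij}=0$ for all $j$ before $I_i$, and we have $y_i=0$ at the last such step.

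{\it Step 3. For $0\le i\le n$, we have $\tau_{ij}=\sigma_i$ for all $j\in I_i$.} We use induction on $i$. Suppose $\tau_{ij}<\sigma_i$, and let $J$ be the part of $I_i$ up to and including $j$. It suffices to show $y_i(w_j)>0$, which is a contradiction. If $i=0$, then $y_0(w_j)>D(I_0)-D(J)\ge0$.

If $i\ge1$, link $i-1$ has already given $x_{i-1}$ an impulse of at least $\pi_{i-1}$, and it never pushes this coordinate backward. Link $i+1$ has not yet acted. Hence
\[
y_i(w_j)>\pi_{i-1}T(J)-2\sigma_iD(J).
\]
The ratio $D(J)/T(J)$ is a weighted average of the increasing partial sums of the masses in $J$, so it increases with $j$. The right side vanishes for $J=I_i$, and is therefore nonnegative.

{\it Step 4. The final error.} Write $T=T(I_{n+1})$, $D=D(I_{n+1})$ and $\sigma=\sigma_{n+1}$. By Step 3, $y_{n+1}(w_k)\ge\pi_nT-\sigma D$. Since $h\ge\sigma y_{n+1}$, the choice $\sigma=\pi_nT/(2D+1)$ gives
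\[
f(w_k)\ge\sigma(\pi_nT-\sigma D)-\frac{\sigma^2}2=\frac{(\pi_nT)^2}{4D+2}\ge\frac{(\pi_nT)^2}{6D_*}.
\]
Step 3 also gives $a_1\ge a_0$. So $(a_0,0,\dots,0)$ is a minimizer, of norm at most $D_*$. Therefore $(\pi_nT)^2\le6D_*^3E_k(b)\le12\cdot16^3k^7$, which is at most $k^8$ for large $k$.
\end{proof}

\subsection{Two Auxiliary Lemmas}

For a window $J$, put $L(J)=\sqrt{M(J)T(J)}\ge|J|$ and $Z(J)=\sqrt{M(J)/T(J)}$. We call $J$ a \emph{face} if $Z(J')\le Z(J)$ for every initial part $J'$ of $J$. The next lemma is the source of the constant $c$.

\begin{lemma}\label{lem:face}
Let $J$ be a face.
\begin{enumerate}
\item[\textnormal{(a)}] $2D(J)\le L(J)^2+|J|$.
\item[\textnormal{(b)}] If every window in $J$ has gain at most $1$, then $L(J)\le\sqrt2\,c\,|J|$.
\item[\textnormal{(c)}] For all $\epsilon>0$ and $\ell_0$ there is $\delta=\delta(\epsilon,\ell_0)\in(0,1/7]$ such that, if $|J|\le\ell_0$ and every window in $J$ has gain at most $1+\delta$, then $L(J)\le(\sqrt2\,c+\epsilon)|J|$.
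\end{enumerate}
\end{lemma}

\begin{proof}
Number the indices of $J$ as $1,\dots,n$, and write $m_j=Z(J)e^{-x_j}$. Then
\[
L(J)=\sum_je^{x_j}=\sum_je^{-x_j}=\sum_j\cosh x_j .
\]
Let $W_j=2\sum_{i\le j}\sinh x_i$. We have $W_0=W_n=0$, and the face condition says that all $W_j\ge0$. In particular, $x_1\ge0\ge x_n$. Expanding the definitions gives
\begin{equation}\label{eq:area}
L(J)^2+n-2D(J)=\sum_{i<j}2\sinh(x_i-x_j)=\sum_{j=1}^{n-1}W_j(\cosh x_j+\cosh x_{j+1})=:\omega .
\end{equation}

{\it Part (a).} This is the inequality $\omega\ge0$.

{\it Part (b).} Let $x_*=\frac12\log(1+\sqrt2)$, so that $\sinh2x_*=1$ and $\cosh x_*=\sqrt2\,c$. The condition $G(J)\le1$ says that $\omega\le n$. By Eq.~\eqref{eq:pair}, the conditions on pairs say that $x_j-x_{j+1}\le2x_*$. Put $\Lambda=1/(\cosh x_*-1)=10.13\ldots$ It suffices to prove
\begin{equation}\label{eq:charge}
\omega\ge\Lambda\sum_i(\cosh x_i-1),
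\end{equation}
since then $L(J)\le n+n/\Lambda=n\cosh x_*$.

Assign each index $i$ with $x_i>0$ to the term $j=i$ of the last sum in Eq.~\eqref{eq:area}, and each index $i$ with $x_i<0$ to the term $j=i-1$. In both cases $W_j\ge2\sinh|x_i|$, because $W$ is nonnegative. We show that each term covers the contributions to Eq.~\eqref{eq:charge} of the indices assigned to it.

Suppose a term has one assigned index $i$, and let $s=\sinh(|x_i|/2)$. The term is at least
\[
2\sinh|x_i|\,(\cosh x_i+1)=\frac{4(1+s^2)^{3/2}}s\,(\cosh x_i-1).
\]
The fraction is smallest at $s^2=1/2$, where it equals $6\sqrt3=10.39\ldots>\Lambda$.

Suppose a term has two assigned indices, so that $x_j>0>x_{j+1}$. Put $y=(x_j-x_{j+1})/2$ and $z=|x_j+x_{j+1}|/2$. Then $0\le z\le y\le x_*$, $W_j\ge2\sinh(y+z)$, and $\cosh x_j+\cosh x_{j+1}=2\cosh y\cosh z$. After dividing by $2\cosh z$, it remains to check that
\begin{equation}\label{eq:peak}
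2\sinh(y+z)\cosh y\ge\Lambda\Big(\cosh y-\frac1{\cosh z}\Big).
\end{equation}
The function $\sinh2y/(\cosh y-1)=2\cosh y\coth(y/2)$ has logarithmic derivative $\tanh y-1/\sinh y<0$ on $(0,x_*]$, and it equals $\Lambda$ at $x_*$. Hence
\[
\Lambda(\cosh y-1)\le\sinh2y,\qquad\Lambda z\le2y\cosh y\coth(y/2)\le4\cosh^2y .
\]
Since $1-1/\cosh z\le z^2/2$, the right side of Eq.~\eqref{eq:peak} is at most $\sinh2y+2z\cosh^2y$. The left side is at least this quantity, by convexity of $\sinh$ on $[0,\infty)$.

{\it Part (c).} By Eq.~\eqref{eq:pair}, a pair with gain at most $8/7$ has $m_{j+1}/m_j\le3$. So $x_j-x_{j+1}\le\log3$, and with $x_1\ge0\ge x_n$ this gives $|x_j|\le n\log3$. If (c) failed for a sequence $\delta\to0$, a subsequence of the counterexamples $(x_j)$ would have a common length and converge. The limit would contradict (b).
\end{proof}

For a window $\Gamma$, let $S(\Gamma)$ be the least total weight of a partition of $\Gamma$ into windows. Singletons have weight $1$, so $S(\Gamma)\le|\Gamma|$.

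\begin{lemma}\label{lem:regular}
For every $\epsilon>0$ there is $C_\epsilon$ with the following property. Let $\Gamma$ be a window and let $\Omega\ge1$. Suppose that $m_i/m_j\le e^\Omega$ for all $i<j$ in $\Gamma$, and that $\prod_aG(I_a)\le e^\Omega$ for every family of disjoint windows in $\Gamma$. Then
\[
S(\Gamma)\le(c+\epsilon)|\Gamma|+C_\epsilon\Omega^2 .
\]
\end{lemma}

\begin{proof}
Assume $\epsilon\le1/2$. Choose an integer $\ell_0$ with $2+\epsilon^{-1}\log(12\ell_0^2)\le\epsilon\ell_0$, and take $\delta$ from Lemma~\ref{lem:face}(c). Implied constants below depend only on $\epsilon$.

{\it Step 1. Segments.} Cut $\Gamma$ into segments of length $\ell_0$ and a shorter remainder. Extend each segment by the next index of $\Gamma$, if there is one. Call the segment \emph{tame} if every window in its extension has gain at most $1+\delta$. The extensions of alternate segments are disjoint, so at most $2\Omega/\log(1+\delta)$ segments are not tame. We cut these segments and the remainder into singletons, of total weight $O(\Omega)$.

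{\it Step 2. One tame segment.} Draw the planar polygonal path whose steps are $(1/m_j,m_j)$, for $j$ in the segment. The edges of its least concave majorant divide the segment into faces $J$, with decreasing slopes $Z(J)^2$. Merge the faces that have the same value of $\lfloor\epsilon^{-1}\log Z(J)\rfloor$ into one \emph{piece}.

For faces $J<J'$ in a piece $I$,
\[
M(J)T(J')=L(J)L(J')\,Z(J)/Z(J')\le e^\epsilon L(J)L(J').
\]
By Eq.~\eqref{eq:union} and Lemma~\ref{lem:face}(a), $2D(I)\le e^\epsilon\big(\sum_JL(J)\big)^2+|I|$. Since $\sum_JL(J)\ge|I|$, Lemma~\ref{lem:face}(c) gives
\[
d(I)\le\frac{e^{\epsilon/2}}{\sqrt2}\sum_JL(J)+1\le e^{\epsilon/2}(c+\epsilon)|I|+1 .
\]

{\it Step 3. The number of pieces.} For $j$ in a face $J$, both $m_j/Z(J)$ and its inverse are at most $L(J)\le2\ell_0$. So a tame segment with first mass $m'$ and last mass $m''$ has at most
\[
2+\epsilon^{-1}\big(\log(4\ell_0^2)+\log(m'/m'')\big)
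\]
pieces. The mass that follows a tame segment is at most $3m''$, by Eq.~\eqref{eq:pair}. Along a maximal sequence of $n$ consecutive tame segments, the terms $\log(m'/m'')$ therefore add up to at most $\Omega+n\log3$. There are $O(\Omega)$ such sequences. By the choice of $\ell_0$, the total number of pieces is at most $\epsilon|\Gamma|+O(\Omega^2)$.

Altogether, $S(\Gamma)\le\big(e^{\epsilon/2}(c+\epsilon)+\epsilon\big)|\Gamma|+O(\Omega^2)$. As $\epsilon$ is arbitrary, the lemma follows.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:partition}}

Lemma~\ref{lem:regular} does not apply directly. Under strong damping, the factor $M(I_0)T(I_{n+1})$ in Eq.~\eqref{eq:stable} is tiny, and the gains may be large. We take a nearly optimal partition and show that strongly damped stretches carry little of its weight.

\begin{proof}
Fix $0<\eta\le10^{-3}$. All $o(\cdot)$ terms refer to $k\to\infty$ with $\eta$ fixed, and are uniform in the masses.

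{\it Step 1. Choice of scale.} Let $K=\lceil\log^3k\rceil$. For $i\ge1$, cut $\{1,\dots,k\}$ after the multiples of $K^i$, and let $\Sigma_i$ be the sum of $S$ over the resulting windows. Then $k\ge\Sigma_1\ge\Sigma_2\ge\dots\ge0$. The number of indices $i\ge1$ with $K^{i+1}\le\sqrt k$ tends to infinity, so one of them satisfies $\Sigma_i-\Sigma_{i+1}=o(k)$. Fix it, and put $\ell=K^i$. We call the windows that define $\Sigma_{i+1}$ \emph{cells}. There are at most $2k/(K\ell)$ cells, each of length at most $\sqrt k$.

{\it Step 2. Blocks.} Let $\psi(x)=x+\eta(x-\ell)_+$. In each cell, choose a partition that minimizes $\sum\psi(d(I))$, and call its members \emph{blocks}. Comparison with singletons shows that each block has $d(I)\le|I|$. The partition that attains $\Sigma_i$ refines the cells and has all weights at most $\ell$. Hence, summing over all blocks,
\[
\Sigma_{i+1}+\eta\sum(d(I)-\ell)_+\le\sum\psi(d(I))\le\Sigma_i .
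\]
Call a block \emph{large} if its weight exceeds $2\ell$. It follows that the large blocks have total weight $o(k)$, and that there are $o(k/\ell)$ of them.

{\it Step 3. Adjacent blocks.} Let $I_1<\dots<I_n$ be the blocks of a cell, with weights $d_a$ and gains $G_a$. Put $F_a=M(I_a)T(I_{a+1})/(2d_ad_{a+1})$. Multiplying these definitions gives, for $a<a'$,
\begin{equation}\label{eq:cross}
M(I_a)T(I_{a'})=2d_ad_{a'}\prod_{a\le t<a'}F_t\prod_{a<t<a'}G_t^{-1}.
\end{equation}

Let $x\le y$ be the weights $d_a,d_{a+1}$ in increasing order, and let $z=d(I_a\cup I_{a+1})$. By Eq.~\eqref{eq:union}, $z^2=x^2+y^2+2xyF_a$. By optimality, $\psi(z)\ge\psi(y)+x\ge\psi(y+(1-\eta)x)$. So $z\ge y+(1-\eta)x$, and
\[
F_a\ge1-2\eta\ge e^{-3\eta}.
\]
If $x+y\le\ell$, then $\psi(z)\ge\psi(x+y)$, so $F_a\ge1$. Over all cells, at most $2k/\ell$ adjacent pairs have $x+y>\ell$. The negative parts of the numbers $\log F_a$ thus add up to at most $6\eta k/\ell$.

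If $n\ge2$, apply Eq.~\eqref{eq:stable} to $I_1$, the interior blocks with $G_a>1$, and $I_n$. By Eq.~\eqref{eq:cross},
\[
\sum_{a<n}\log F_a+\sum_{1<a<n}(-\log G_a)_+\le4\log k .
\]
Summing over the cells gives, for large $k$,
\begin{equation}\label{eq:xi}
\Xi:=\sum_{\text{cells}}\Big(\sum_{a<n}(\log F_a)_++\sum_{1<a<n}(-\log G_a)_+\Big)\le\frac{6\eta k}\ell+\frac{8k\log k}{K\ell}\le\frac{7\eta k}\ell .
\end{equation}

{\it Step 4. Groups.} A \emph{run} is a maximal sequence of consecutive non-large blocks in a cell. There are $o(k/\ell)$ runs. Divide each run, from left to right, into \emph{groups} of blocks whose weights add up to a number in $[\ell,3\ell]$, and a remainder of total weight less than $\ell$.

Call a group $\Gamma$ \emph{good} if it has neighboring groups $\Gamma_-$ and $\Gamma_+$ in its run, and the terms of $\Xi$ that involve only blocks of $\Gamma_-\cup\Gamma\cup\Gamma_+$ add up to at most $1/100$. Each term belongs to at most three such unions. So at most $300\,\Xi+o(k/\ell)$ groups are not good. By Eq.~\eqref{eq:xi}, the blocks outside the good groups have total weight at most
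\begin{equation}\label{eq:bad}
6300\,\eta k+o(k).
\end{equation}

{\it Step 5. Good groups are not strongly damped.} Let $\Gamma$ be good, and let $U=\Gamma_-\cup\Gamma\cup\Gamma_+$. Let $X$ and $X_\pm$ be the sums of the block weights in $U$ and in $\Gamma_\pm$, so that $X_\pm\ge X/9$. By Eq.~\eqref{eq:cross}, any two blocks $I_a<I_{a'}$ in $U$ satisfy $M(I_a)T(I_{a'})\le2e^{1/100}d_ad_{a'}$. We use this in Eq.~\eqref{eq:union} for all pairs except those with one block in $\Gamma_-$ and the other in $\Gamma_+$. Since $\frac{79}{81}e^{1/100}<0.986$, we obtain
\[
D(U)\le e^{1/100}(X^2-2X_-X_+)+M(\Gamma_-)T(\Gamma_+)\le0.986X^2+M(\Gamma_-)T(\Gamma_+).
\]
On the other hand, optimality gives $(1+\eta)d(U)\ge\psi(d(U))\ge X$, so $D(U)\ge0.998X^2$. Hence $M(\Gamma_-)T(\Gamma_+)\ge X^2/100\ge1$ for large $k$.

{\it Step 6. Conclusion.} Apply Eq.~\eqref{eq:stable} with $\Gamma_-$ and $\Gamma_+$ as the end windows. By Step 5, every family of disjoint windows in $\Gamma$ has $\prod G\le k^4$. Applied to two singletons, Eq.~\eqref{eq:stable} also gives $m_j/m_{j'}\le k^4$ for $j<j'$. So Lemma~\ref{lem:regular} applies to $\Gamma$ with $\Omega=4\log k$. Since $|\Gamma|\ge\ell\ge\log^3k$, we get $S(\Gamma)\le(c+\epsilon/2)|\Gamma|$ for large $k$.

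Repartition each good group optimally, and keep all other blocks. Every weight is at most the length of a cell, hence at most $\sqrt k$. By Eq.~\eqref{eq:bad}, the total weight is at most $(c+\epsilon/2+6300\eta+o(1))k$. Choosing $\eta$ small finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
The map $u\mapsto u-\nabla f(u)$ is nonexpansive and fixes $w^*$. For fixed $k$ and $b$ in a bounded set, $w_k-w^*$ is therefore bounded and Lipschitz in $b$, uniformly over the instances that define $E_k$. The same then holds for $f(w_k)-f(w^*)$. So $E_k$ is continuous, and the lower bounds need only be proved for positive schedules.

{\it Part (a).} For even $k$, the upper bound is Theorem~\ref{thm:upper}. For odd $k$, append $b_k=0$, which does not increase $f$. For the lower bound we may assume $E_k(b)\le2/k^2$, since $c^{-2}<2$. Lemmas~\ref{lem:stable}, \ref{lem:partition} and~\ref{lem:slow}, in this order, give
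\[
k^2E_k(b)\ge\frac{1-o(1)}{(c+\epsilon)^2},
\]
uniformly in $b$. Now let $\epsilon\to0$.

{\it Part (b).} Nesterov's schedule lies in $[0,1]$ and has $E_k\le2/(k+1)^2$~\cite{nesterov,beck}. Conversely, if all $b_j\le1$, then $D(I)\le|I|(|I|+1)/2$. Windows of length $\lfloor\sqrt k\rfloor$, with a shorter last one, then have weight at most $\sqrt k$ each and total weight at most $k/\sqrt2+O(\sqrt k)$. Lemma~\ref{lem:slow} gives $k^2E_k(b)\ge2-o(1)$.
\end{proof}

\end{document}
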